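# On the Number of Similarity Features Needed for Large-scale Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi et al. replace the $Kd$ weights of a linear $K$-class classifier on $\mathbb R^d$ by one short vector, which combines similarities between an example and the training examples of a class. We show that, in the worst case and at the usual sample size, this saves only a constant factor. Fix $\varepsilon$, let $d$ be large, and let $K$ be a multiple of a constant depending on $\varepsilon$. With $Kd/\varepsilon$ examples, one vector per class reaches expected accuracy $1-\varepsilon$ on every linearly separable problem. Yet any $\varepsilon^{O(1)}Kd$ similarity features have expected accuracy at most $\varepsilon$ on some such problem, even under the best weights. A margin version bounds the norm of the weights and allows corpus statistics such as idf. For larger samples, we show that boundedly many features without corpus statistics need between order $(K/\varepsilon)^{\ell-1}$ and $(K/\varepsilon)^{\ell+1+o(1)}$ examples per class to reach a small error $\varepsilon$. Here $\ell\ge2$ is a fixed integer, and the classes lie in the unit ball with convex hulls at least $\ell^{-1/2}$ apart.

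## 1 Introduction

Web taxonomies have tens of thousands of categories, and their documents use hundreds of thousands of words. A linear classifier with one vector per class then has billions of parameters. Joshi et al. [10] avoid this cost by identifying each class with its training documents and describing a pair (document, class) by ten similarity features. A binary classifier on pairs then learns ten weights that serve all classes. The capacity term of their generalization bound depends on the norms of the weights and features, and they argue that it should stay constant as the number $K$ of classes grows.

A generalization bound does not say whether a good weight vector exists. Better features might conceivably match one vector per class on every separable problem. Counting dimensions does not exclude this, because the features are computed from the sample. A single feature allowed to read the whole sample could simply be the score of a multiclass SVM. What limits a similarity feature is that it reads one class at a time.

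In this paper we measure the cost of that restriction for arbitrary features, with no limit on their computation.

- At the sample size at which one vector per class reaches accuracy $1-\varepsilon$, similarity features need an $\varepsilon^{O(1)}$ fraction of its parameters, or of its squared norm, merely to exceed accuracy $\varepsilon$ in the worst case. This holds for large $K$ and large dimension or inverse margin (Theorem 1).
- With any number $n$ of examples per class, order $K/\log^2 n$ features without corpus statistics are needed to bring the worst-case error below order $1/\log n$ (Theorem 2 and Corollary 1).
- The ranking risk analysed in [10] behaves differently. On separated classes, a single feature drives it to zero at a rate independent of $K$ (Theorem 3). Theorems 2 and 3 determine the exponent of the sample complexity of boundedly many features to within $\pm1$ (Corollary 2).

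The lower bounds concern approximation error, so they are consistent with the theorem of [10]. They show that the independence from $K$ advocated there cannot be extended to a worst-case guarantee on accuracy.

Section 2 reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives the upper bound.

## 2 Related work

The reduction of [10] was extended in [11], which subsamples examples and classes and uses local Rademacher complexities. Both analyses treat the joint feature map as given. So does the work on the sample complexity of linear predictors over a joint map [6]. The dependence of margin bounds on $K$ is studied in [12,15]. These results concern estimation error.

For maps fixed before the data are seen, lower bounds follow from dimension and counting arguments. They are known for embeddings into halfspaces [4] and for multiclass hypothesis classes of small dimension [5]. They do not apply to maps built from the sample, and Theorem 3 shows that their conclusions can then fail.

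The closest model is that of Goldberg [8,9], in which separate learners each see one class and output a score. He gives algorithms for several concept classes and asks whether the model is weaker than PAC learning. Zheng et al. [19] call such rules marginal classifiers and extrapolate their accuracy in $K$. Neither model has parameters learned jointly from all classes. Such parameters are the point of [10], and we know of no earlier lower bound on their number for features built from the sample.

Our upper bound combines known tools: the optimality condition for mixture likelihoods [13], its use in a competition between two scores [3], Maurey's sampling argument [18], and sample compression [14].

## 3 Lower bounds for similarity features

### 3.1 Framework

The sample $\mathcal S$ consists of $m$ i.i.d. examples $\mathbf x^y=(x,y)$ from a distribution $\mathcal D$. Inputs lie in a Euclidean unit ball and labels lie in $[K]=\{1,\dots,K\}$. We write $n=m/K$, and $\mathcal S_y$ for the list of the $N_y$ training inputs labelled $y$. The distribution is *balanced* if all labels are equally likely. It is *$\gamma$-separable* if there are vectors $v_1,\dots,v_K$ of norm at most 1 such that, almost surely,
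$$\langle v_y-v_{y'},x\rangle\ge\gamma\quad\text{for all }y'\ne y .$$
It is *linearly separable* if this holds for some $\gamma>0$. A *document* is a set of words, represented by its indicator vector scaled into the unit ball by a common factor.

A *design* is any map $\Phi(x,y,\mathcal S_y)$. It defines the scores
$$g_w(\mathbf x^y)=\langle w,\Phi(x,y,\mathcal S_y)\rangle .$$
A design on documents *with corpus statistics* may also read the table that gives, for every word, the number of training documents containing it. On our documents, the ten features in Table 1 of [10] form such a design. Normalising each feature by corpus-wide constants only changes $w$. A normalisation that compares the classes separately for each test document is outside the model.

Class $y$ *beats* $y'$ at $x$ if it has the larger score, or the same score and $y<y'$. We measure the *size* $s$ of a design in either of two ways, and attach a gain $\psi$ to each.

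- **Dimension.** Here $\Phi\in\mathbb R^D$, $w$ is arbitrary and $s=D$. The gain $\psi_w(x,y,y')$ is the indicator that $y$ beats $y'$.
- **Norm.** Here $\Phi$ lies in a Hilbert space, $\|\Phi\|\le R$, $\|w\|\le B$ and $s=(BR)^2$. The gain is $1-\mathcal L(g_w(\mathbf x^y)-g_w(\mathbf x^{y'}))$, where $\mathcal L(t)=\min(1,\max(1-t,0))$ is the loss of [10].

In both cases $0\le\psi\le1$, and $\psi>0$ only if $y$ beats $y'$. Define
$$A^*=\sup_w\ \mathbb E_{\mathbf x^y\sim\mathcal D}\ \min_{y'\ne y}\psi_w(x,y,y').$$
This function of $\mathcal S$ is the best accuracy, or best margin accuracy, available to someone who picks $w$ knowing $\mathcal D$. An upper bound on $A^*$ therefore applies to every way of learning $w$. Our hard distributions are drawn from priors that do not depend on the design, so the bounds also hold for randomised designs.

**The baseline.** One vector per class corresponds to $\Phi=e_y\otimes x$. On a $\gamma$-separable problem in $\mathbb R^d$ it has $A^*=1$, with $D=Kd$ or with $(BR)^2=K/\gamma^2$. A random projection [1] lowers $D$ to $O(K\gamma^{-2}\ln(K/\varepsilon))$ and keeps $\mathbb EA^*\ge1-\varepsilon$. The weights of $e_y\otimes x$ can be learned with expected error at most
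$$\min(Kd,\ 2K/\gamma^2)/(m+1).\tag{1}$$
This is the classical leave-one-out argument (see [6,7]). The minimum-norm solution of the pairwise margin constraints is determined by at most $Kd$ of them, and the perceptron cycled over the pairs makes at most $2K/\gamma^2$ updates.

Both lower bounds use the following standard estimate. A *contest* $\xi$ is a list of $J$ distinct labels with their feature vectors, one label being marked as correct. Let $c_w(\xi)$ be the minimum gain of the correct label over the other $J-1$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_G$ be independent contests for a design of size $s$, and let $Z=\sup_w\sum_b\big(c_w(\xi_b)-\mathbb Ec_w(\xi_b)\big)$. Then $\mathbb EZ\le CJ\sqrt{sG}$ for an absolute constant $C\ge1$. Moreover, $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2G/8}$ for all $\theta$.*

*Proof.* By symmetrisation, $\mathbb EZ$ is at most twice the unnormalised Rademacher complexity of the functions $c_w$. The complexity of a minimum is at most the sum of the complexities of its terms [17, Lemma 9.1]. In the norm case, contraction bounds each of these by $2BR\sqrt G$. In the dimension case, split the indices $b$ according to how a tie is broken. On each part we have a class of open or of closed homogeneous halfspaces, with VC dimension at most $D$ and hence complexity $O(\sqrt{DG})$ [2]. The last claim is the bounded differences inequality [16]. ∎

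### 3.2 A Constant Fraction of the Parameters Is Necessary

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is an integer $M\le\varepsilon^{-O(1)}$ with the following property. Let $K$ be a multiple of $M$, let $p\ge M$ be an integer, and let $m\le2Kp/\varepsilon$.*

*(a) For every design on $\mathbb R^p$ of size at most $Kp/M$, some balanced, linearly separable distribution has $\mathbb EA^*\le\varepsilon$.*

*(b) There is a vocabulary such that, for every design with corpus statistics of size at most $Kp/M$, some balanced, $p^{-1/2}$-separable distribution on documents of $O(1/\varepsilon)$ words has $\mathbb EA^*\le\varepsilon$.*

At $m=\lfloor2Kp/\varepsilon\rfloor$, the baseline has expected error at most $\varepsilon$ in both settings, by (1). Its dimension in (a) and its norm size in (b) are exactly $Kp$. For fixed $\varepsilon$, these two bounds are therefore tight up to a constant factor. The dimension bound in (b) is tight up to a factor $O(\ln K)$.

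In the construction, a document belongs to the class of its highest-priority keyword. The whole sample nearly determines how to classify, whereas the documents of a few classes say almost nothing about the order of those classes' keywords.

*Proof.* Put
$$J=\lceil10/\varepsilon\rceil,\quad W=J^{22},\quad K_0=J^2W,\quad M=\lceil C^2\rceil J^{52},$$
$$T=\lfloor p/(6J^5)\rfloor,\quad Q=K/K_0,\quad G=QT .$$
We do not optimise the exponents. We have $J\ge20$ and $6J^5T\le p\le12J^5T$, so $m\le3J^6KT$.

**Step 1: the distribution.** The labels are pairs $(a,u)\in[Q]\times[K_0]$, and we call $a$ the group. The vocabulary has the keywords $(t,u)\in[T]\times[K_0]$ and two alphabets of $\lceil\sqrt Q\rceil$ tags. Each group $a$ is identified by a distinct pair of tags $(a_1,a_2)$, one from each alphabet.

A *block* is a pair $b=(a,t)$, so there are $G$ blocks. Independently for each block, place the elements of $[K_0]$ uniformly at random in the cells of an array with $J^2$ rows and $W$ columns. Let $\lambda_b(u)\in[J^2]$ be the row of $u$.

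These arrays define $\mathcal D$. To draw an example, choose $(a,t,u)$ uniformly and put $i=\lambda_{a,t}(u)$. Let $X$ consist of $u$ and one uniform element from each of the rows $i-1,\dots,i-J+1$ that exist. The document contains the tags of $a$ and the keywords $(t,z)$ for $z\in X$. Its label is $(a,u)$. This distribution is balanced.

**Step 2: separability.** Consider the weights
$$v_{a,u}=J^2(e_{a_1}+e_{a_2})+\sum_t\lambda_{a,t}(u)\,e_{t,u}.$$
On the indicator vector of the document above, the correct class scores $2J^2+i$. Other classes of its group score at most $2J^2+i-1$, and classes of other groups score at most $2J^2$. The weights have squared norm at most $J^4(T+2)$, and documents have at most $J+2$ words. After scaling, the inverse squared margin is at most $J^4(T+2)(J+2)\le6J^5T\le p$, as (b) requires.

For (a), encode the document $(a,t,X)$ by the numbers $a,a^2$, followed by $T$ segments of length $2J+2$. Segment $t$ holds the constant 1 and the coefficients of the polynomial $\prod_{z\in X}(Y-z)^2$ in $Y$. The other segments are zero. This encoding is injective and uses at most $p$ coordinates, and a common scaling puts it in the unit ball. For a class $(a',u')$, the score
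$$\lambda_{a',t}(u')-J^2\prod_{z\in X}(u'-z)^2-J^2(a-a')^2$$
is linear in the encoding. It equals $\lambda_{a,t}(u')$ if $a'=a$ and $u'\in X$, and it is at most 0 otherwise. The encoded problem is thus linearly separable. A design on $\mathbb R^p$ induces a design on documents, so it remains to prove the bound in (b).

**Step 3: test documents among few classes.** For each group, draw a uniform set $U_a\subset[K_0]$ of size $J^3$, independently of everything else. For each block $b=(a,t)$, draw an independent uniform row $i_b$. Call $b$ *active* if $i_b\ge2J-1$ and $U_a$ meets each of the rows $i_b,\dots,i_b-J+1$. In that case, choose a uniform element of $U_a$ in each of these rows. Let $X_b$ be the chosen set, and let $Y_b$ be its element in row $i_b$. The document $(a,t,X_b)$ defines a contest $\xi_b$ among the $J$ classes $(a,z)$, $z\in X_b$, with correct label $(a,Y_b)$.

Fix the arrays, $\mathcal S$, and $i_b\ge2J-1$. The block is active with probability at least $1-Je^{-J}\ge1/2$. The law of $U_a$ is invariant under permutations within rows. Hence, given activity, $(X_b,Y_b)$ is distributed as a fresh example of block $b$ whose top row is $i_b$. A fresh example has top row below $2J-1$ with probability at most $2/J$. Discarding rivals can only increase a minimum gain, so
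$$\mathbb EA^*\le\frac2J+\frac2G\,\mathbb E\max_\tau\sup_w\sum_{b\text{ active}}c_w(\xi_b^\tau).\tag{2}$$
Here $\tau$ ranges over all possible corpus tables, and $\xi_b^\tau$ is the contest with features computed from $\tau$. Expectations now include the arrays.

**Step 4: these classes cannot identify the correct label.** Condition on the sets $U_a$ and on the triples $(a,t,u)$ of the $m$ training examples. These are independent of the arrays, and the blocks are independent given them. For $b=(a,t)$, let $N$ be the number of training documents of that block with $u\in U_a$. Let $O_b$ consist of these $N$ labelled documents, the activity of $b$, and the set $X_b$. Put $\pi_b=\max_z\mathbb P(Y_b=z\mid O_b)$ if $b$ is active, and $\pi_b=0$ otherwise. We claim that
$$\mathbb E\pi_b\le1/J+\delta,\qquad\delta=JN(JN+J^3)/W.\tag{3}$$

We may assume $\delta<1$. Fix the cells occupied by $U_a$, together with $i_b$ and $X_b$. The $N$ documents require at most $JN$ independent choices of a cell, each uniform in some row. Except with probability $\delta$, the chosen cells are distinct and avoid the cells of $U_a$. Their contents are then a uniform sequence of distinct elements outside $U_a$.

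Let $O_b'$ be the observation obtained by always using such a sequence. It can be coupled to equal $O_b$ with probability at least $1-\delta$. Apart from independent randomness, $O_b'$ is determined by the activity of $b$, the set $X_b$, and the numbers $\min(\lambda_b(u),J)$ for $u\in U_a$, which fix the document lengths.

On an active block, all elements of $X_b$ lie in rows at least $J$. Permuting the elements of $X_b$ therefore changes none of these data, and it preserves probabilities. So $Y_b$ is uniform on $X_b$ given $O_b'$. Any guess of $Y_b$ from $O_b$ is consequently right with probability at most $1/J+\delta$, which proves (3).

Without the conditioning, $N$ is binomial with mean $mJ^3/(KT)\le3J^9$. Hence
$$\mathbb E\delta\le(9J^{20}+3J^{11}+3J^{13})/W\le1/J,$$
and $\mathbb E\pi_b\le2/J$.

**Step 5: the weights cannot supply the missing labels.** Keep the conditioning of Step 4, and condition also on all the $O_b$. The labels $Y_b$ remain independent. For $z\in U_a$, the whole list $\mathcal S_{(a,z)}$ is now known. For a fixed table $\tau$, all feature vectors in the contests are therefore fixed, and only the marks $Y_b$ are random.

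For fixed $w$, at most one class in a contest beats all the others. The conditional mean of $c_w(\xi_b^\tau)$ is thus at most $\pi_b$. Let $e^\Lambda$ be the number of possible tables. Lemma 1 and the maximal inequality for sub-Gaussian variables turn (2) into
$$\mathbb EA^*\le\frac2J+2\left(\frac2J+CJ\sqrt{\frac sG}+\sqrt{\frac{\Lambda}{2G}}\right).\tag{4}$$

Since $s/G\le12J^{29}/M$, we have $CJ\sqrt{s/G}\le1/J$. A table is a vector of $V=TK_0+2\lceil\sqrt Q\rceil$ nonnegative integers with sum at most $(J+2)m$. Also $m/V\le3J^6Q$. Therefore
$$\frac\Lambda G\le\frac VG\ln\!\Big(e+\frac{e(J+2)m}V\Big)\le\frac{(J^{24}+4\sqrt Q)\ln(J^8Q)}{Q}\le\frac1{J^2},$$
where the last step uses $Q\ge J^{28}$ and $J\ge20$. So the right side of (4) is at most $10/J\le\varepsilon$. This is an average over the arrays, and some choice of them satisfies the same bound. ∎

### 3.3 Larger Samples

Theorem 1 concerns samples proportional to the size of the baseline. The next result holds at every sample size, for designs without corpus statistics.

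**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $\ell\ge2$ and $h,G\ge1$ be integers, let $K=2hG$, and let $n\ge1$. There is a vocabulary such that, for every design without corpus statistics of size $s\le cG/\ell^2$, some balanced distribution on documents of $\ell$ words has*
$$1-\mathbb EA^*\ \ge\ \frac1{16\ell}\min\Big(1,\ \frac h{9\,n^{1/(\ell-1)}}\Big).$$
*This distribution is $1/(2\sqrt\ell)$-separable, and the convex hulls of its classes are at least $\ell^{-1/2}$ apart.*

The proof builds a Condorcet cycle: a circular sequence of class samples, each of which ought to beat the next at the same document.

*Proof.* Let $k=\max\big(h,\lceil(4\ell n)^{1/(\ell-1)}\rceil\big)$. Then $k\ge2$ and $n/k^{\ell-1}\le1/(4\ell)$. Since $(4\ell)^{1/(\ell-1)}\le8$, we also have $k\le\max(h,9n^{1/(\ell-1)})$.

**Step 1: the distribution.** Divide the labels into $G$ groups of size $2h$, and give each group its own vocabulary of $h+\ell k^\ell$ words. Each group uses the following directed graph. Its nodes are $h$ *top nodes* and the nonempty strings over $[k]$ of length at most $\ell$. Every top node points to the $k$ strings of length one. Every string points to its one-letter extensions. The *roots* are the top nodes and the one-letter strings $1,\dots,h$.

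Independently in each group, name the nodes by a uniform injection into the vocabulary, and assign the labels to the roots by a uniform bijection. All labels are equally likely. A document of a class consists of the names of the first $\ell$ nodes of a random walk from its root.

Give each top class weight 1 on its root word, and each other class weight $1/2$ on its root word. These weights have margin $1/(2\sqrt\ell)$. For any two classes, the root word of one of them occurs in all its documents and in none of the other's. Their convex hulls are therefore at least $\ell^{-1/2}$ apart.

Call an example *contested* if its walk starts at a top node and its second node is a root. This has probability $h/(2k)$. From each group draw one contested example $(x,a)$, and let $b$ be the label of its second node. Condition on the labels of the training examples, which are independent of the construction. The $G$ contests between $a$ and $b$ are then independent. In each, $(a,b)$ is a uniform ordered pair of distinct labels of the group.

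**Step 2: the cycle.** We claim that in each group, for every fixed $w$,
$$\mathbb P(a\text{ beats }b\text{ at }x)\le1-\frac1{2\ell}+\frac{\mathbb EN_b}{k^{\ell-1}}.\tag{5}$$
The triple $(x,\mathcal S_a,\mathcal S_b)$ involves only the $k$-ary tree below one top node. By the symmetry of that tree, we may assume that the walk of $x$ always takes the letter 1. The root of $b$ is then the string 1.

Form an auxiliary graph from a directed cycle $o_0,\dots,o_{\ell-1}$, with indices taken modulo $\ell$. Arc number 1 of $o_r$ leads to $o_{r+1}$. Its arcs $2,\dots,k$ lead to separate complete $k$-ary trees with $\ell$ levels. Name the $\ell k^\ell$ nodes by a uniform injection into the vocabulary, and let $x^*$ be the set of names on the cycle. For $r\in\mathbb Z_{2\ell}$, let $y_r=a$ if $r$ is even and $y_r=b$ otherwise. Let $\mathcal A_r$ consist of $N_{y_r}$ independent documents, each generated by a walk of $\ell$ nodes from $o_r$.

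Give position $r$ the label $y_r$ and the score $\langle w,\Phi(x^*,y_r,\mathcal A_r)\rangle$. Beating is a strict order on pairs (score, label), so some position fails to beat its successor. A uniformly chosen position thus fails with probability at least $1/(2\ell)$.

Now fix $r$. Map the top node to $o_r$, and map each string to the node reached from $o_r$ by following its letters. This map is injective, except that the string $1^\ell$ returns to $o_r$. It sends $x$ to $x^*$, walks of class $a$ to walks from $o_r$, and walks of class $b$ to walks from $o_{r+1}$. Only $\mathcal S_b$ can use the string $1^\ell$, and it does so with probability at most $N_b/k^{\ell-1}$. When it does not, the nodes in use correspond bijectively and can be given the same names.

The pair $(y_r,y_{r+1})$ has the same law as $(a,b)$. Hence
$$(x,a,\mathcal S_a,b,\mathcal S_b)\quad\text{and}\quad(x^*,y_r,\mathcal A_r,y_{r+1},\mathcal A_{r+1})$$
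are within total variation distance $\mathbb EN_b/k^{\ell-1}$. Averaging over $r$ proves (5).

**Step 3: all weights at once.** The average of $\mathbb EN_b$ over the groups is $n$. For each $w$, the average of $\mathbb Ec_w$ over the $G$ contests is therefore at most $1-1/(4\ell)$. By Lemma 1, taking the supremum over $w$ adds at most $2C\sqrt{s/G}$. This is at most $1/(8\ell)$ when $c=(16C)^{-2}$.

By Jensen's inequality over the test examples, the best mean gain on contested examples is at most $1-1/(8\ell)$ in expectation. It follows that $1-\mathbb EA^*\ge h/(16\ell k)$ on average over the construction, and hence for some choice of it. ∎

**Corollary 1.** *Let $K$ be even, $n\ge1$ and $\ell=\lceil\log_2n\rceil+2$. Every design without corpus statistics of size at most $cK/(2\ell^2)$ has $1-\mathbb EA^*\ge1/(288\ell)$ on some balanced problem on which the baseline has expected error at most $8\ell/n$.*

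*Proof.* Take $h=1$ in Theorem 2, note that $n^{1/(\ell-1)}\le2$, and apply (1). ∎

## 4 What a single feature can achieve

The criterion analysed in [10] is the ranking risk
$$L(g)=\mathbb E_{\mathbf x^y\sim\mathcal D}\ \frac1{K-1}\sum_{y'\ne y}\mathbb 1_{g(\mathbf x^y)\le g(\mathbf x^{y'})}.$$
The classification error is at most $(K-1)L(g)$. For the ranking risk, independence from $K$ is attainable with one feature.

Given a real number $\ell>0$, put
$$\beta=\frac{\ell}{\ell+1}\ln n,\qquad\phi_z(x)=e^{-\beta\|x-z\|^2},\qquad q=\lceil\beta\rceil,\qquad r=\lceil16e^{\beta+1}\ln(4n)\rceil .$$
The feature is defined in Algorithm 1. We make no claim about its running time.

> **Algorithm 1: the similarity $f_y$ to class $y$**
>
> 1. If $\mathcal S_y$ is empty, return $f_y=0$. Otherwise let $x_1,\dots,x_N$ be its first $N=\min(N_y,\lceil n\rceil)$ points, and let $H$ be their convex hull.
> 2. A *candidate* is a function $f=\frac1r\sum_{j\le r}\phi_{z_j}$, where each $z_j$ is an average of $q$ of these points, with repetition allowed.
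> 3. Return a candidate that minimises $\Gamma(f)=\max_{z\in H}\frac1N\sum_i\phi_z(x_i)/f(x_i)$.

**Theorem 3.** *Suppose that the classes lie in the unit ball, that their convex hulls are at least $\ell^{-1/2}$ apart, and that $n\ge3$. For any class probabilities, the score $g(\mathbf x^y)=f_y(x)$ satisfies*
$$\mathbb EL(g)\le C'\,n^{-1/(\ell+1)}\ln^3n,$$
*where $C'$ is an absolute constant.*

*Proof.* We first show that $\Gamma(f_y)\le4e$. Let $f^*$ maximise $\sum_i\ln f(x_i)$ over finite mixtures of the $\phi_z$ with $z\in H$. The maximum exists, because the vectors $(f(x_i))_i$ form a compact subset of $(0,\infty)^N$. Differentiating in the direction of each $\phi_z$ gives $\Gamma(f^*)\le1$. Let $z_0$ be the point of $H$ nearest to the origin. Then $\|x_i-z_0\|\le\|x_i\|\le1$, so $\phi_{z_0}(x_i)\ge e^{-\beta}$.

With probability $1/2$ let $z=z_0$, and otherwise draw $z$ from the mixing measure of $f^*$. Let $\tilde z$ be the average of $q$ independent draws from a distribution on $x_1,\dots,x_N$ with mean $z$. Then $\mathbb E[\|x_i-\tilde z\|^2\mid z]\le\|x_i-z\|^2+1/q$, and Jensen's inequality gives
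$$\mu_i:=\mathbb E\phi_{\tilde z}(x_i)\ge\frac{f^*(x_i)+e^{-\beta}}{2e}.$$
Form a candidate from $r$ independent copies of $\tilde z$. By the Chernoff bound, its value at $x_i$ is below $\mu_i/2$ with probability at most $e^{-r\mu_i/8}\le1/(4n)$. Since $N\le2n$, some candidate is at least $f^*/(4e)$ at every $x_i$. Thus $\Gamma(f_y)\le4e$.

Next fix $y'\ne y$. Let $z$ be a centre of $f_{y'}$, and let $z'$ be its projection onto $H$. Then
$$\|x_i-z\|^2\ge\|x_i-z'\|^2+\|z'-z\|^2\ge\|x_i-z'\|^2+1/\ell .$$
Consequently
$$\#\{i:f_{y'}(x_i)\ge f_y(x_i)\}\le\sum_i\frac{f_{y'}(x_i)}{f_y(x_i)}\le4eN e^{-\beta/\ell}.\tag{6}$$

To pass to a fresh point, condition on the training labels and on $\mathcal S_{y'}$. A candidate $f_I$ is specified by a list $I$ of $\kappa=qr$ indices. Let $\rho_I$ be the probability that $f_{y'}\ge f_I$ at a fresh point of class $y$. Let $Z_I$ be the number of $x_i$ at which this holds. Given the points indexed by $I$, the remaining points are i.i.d., and there are at least $N-\kappa$ of them. Since $1-e^{-1}\ge1/2$,
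$$\mathbb E\exp\big(\rho_I(N-\kappa)/2-Z_I\big)\le1 .$$
Sum over the $N^\kappa$ lists and apply Jensen's inequality. The selected candidate satisfies $\mathbb E[\rho(N-\kappa)/2-Z]\le\kappa\ln N$. Together with (6), this gives
$$\mathbb E\rho\le8e\cdot e^{-\beta/\ell}+\kappa\,(1+2\ln(2n))\Big(\frac1n+\frac2{N_y+1}\Big).$$
This bound also holds when $N_y=0$, since its right side then exceeds 1.

If class $y$ has probability $p_y$, then $p_y\,\mathbb E[1/(N_y+1)]\le1/(m+1)$. Averaging over $y$ and $y'$ yields
$$\mathbb EL(g)\le8e\,n^{-1/(\ell+1)}+3\kappa(1+2\ln(2n))/n .$$
Finally, $\kappa=O(n^{\ell/(\ell+1)}\ln^2n)$. ∎

**Corollary 2.** *Fix integers $\ell\ge2$ and $D\ge1$, and put $G=\lceil D\ell^2/c\rceil$. Let $K$ be a multiple of $2G$, and let $\varepsilon<1/(16\ell)$. Consider problems in the unit ball, in any dimension, whose class hulls are at least $\ell^{-1/2}$ apart. Let $n^*$ be the least $n\ge1$ at which $D$ similarity features without corpus statistics can reach expected error $\varepsilon$ on all of them. Then, as $K/\varepsilon\to\infty$,*
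$$\Big(\frac K{288\,G\ell\,\varepsilon}\Big)^{\ell-1}\le n^*\le\Big(\frac K\varepsilon\Big)^{\ell+1+o(1)}.$$

*Proof.* For the lower bound, apply Theorem 2 with $h=K/(2G)$. For the upper bound, multiply the bound of Theorem 3 by $K-1$. ∎

On the problems that give this lower bound, the baseline needs only $8\ell/\varepsilon$ examples per class, whatever $K$ is.

## 5 Conclusion

Similarity features can make the ranking risk small on separated classes at a rate independent of $K$. For accuracy, at the sample size that suffices for one vector per class, they need a constant fraction of its parameters in the worst case. With boundedly many features and no corpus statistics, the inverse squared distance between classes becomes the exponent of $K/\varepsilon$ in the sample complexity, to within $\pm1$.

These are worst-case statements, and the polynomial in Theorem 1 is large, so they do not conflict with the experiments of [10,11]. Two questions remain open. One is whether the factor $p$ of Theorem 1 persists at the larger sample sizes of Theorem 2. The other is the exact exponent in Corollary 2.
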